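# Asynchronous Distributed Averaging under Stationary Delays with Arbitrary Memory: Near-Optimal Variance Bounds for Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging with outdated values converges to a random number. This paper bounds its variance without any mixing assumption in time. The weights are symmetric, with diagonal bounded below. The delays are bounded, stationary and independent across links, and each link may have arbitrary memory. On every connected $n$-node network whose link weights are equal or bounded below, the variance is at most $C(\log n)^C/n$ for initial values in $[-1,1]$. This rate is optimal up to the logarithm, and a weaker bound covers general symmetric weights. As a consequence, the ratio of two uncorrected iterations started with empty buffers estimates the exact average at the same mean-square rate, with no knowledge of the delay statistics. Symmetry cannot be dropped: on a doubly stochastic directed ring, the expected error can be zero while the variance stays bounded away from zero.

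**Keywords:** Distributed averaging; Correlated delays; Mean-square error; Maximal regularity.

## 1 Introduction

Let $n\ge2$ nodes of a connected network hold values $x_1(0),\dots,x_n(0)$, with average $\bar x$. To compute $\bar x$, each node repeatedly takes a weighted mean of its own value and those of its neighbors, using a doubly stochastic matrix $A$. If the neighbors' values are outdated, the nodes still agree in the limit [2], but their common value $x^\star$ depends on the delays.

Protocols that restore the exact average add state or bookkeeping to the iteration [3–5]. Lee [1] asked how much accuracy is lost when nothing is corrected. For i.i.d. delays, that paper bounds $|\mathbb E[x^\star-\bar x]|$ through the diagonal of $A$, and shows that it vanishes when the diagonal entries are equal.

Two questions remain. First, a user sees one run, whose error can be large even when its expectation is zero. Second, real delays have memory: buffered values age, congestion persists, and interference can be periodic. The large-network variance bounds of Fagnani and Zampieri [6] and of Frasca and Hendrickx [7] require updates that are independent in time, and [7] raises the role of correlations as a topic for further work. For stationary ergodic updates, [8] proves convergence, but its variance formula concerns the i.i.d. case.

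This paper shows that independence across links can replace independence in time. Suppose that $A$ is symmetric with diagonal bounded below, and that the delays are bounded, stationary and independent across links. Suppose also that the link weights are equal or bounded below. Then, on every connected graph:

- The variance of $x^\star$ is at most $C(\log n)^C\|x(0)\|_\infty^2/n$, uniformly over all delay laws (Theorem 1).
- The ratio of two copies of the iteration estimates $\bar x$ with this mean-square error, even if the links have different and unknown statistics (Corollary 2).

Theorem 1 also treats general symmetric weights and correlated groups of links. Section 4 shows that the rate is optimal up to logarithms, and that the result fails for general doubly stochastic matrices.

Several ideas are borrowed. Normalizing by a second iteration comes from push-sum [9]. Bounding a variance by resampling and regularity estimates follows Naddaf and Spencer [10] and Gloria and Otto [11]. Inheriting regularity from an averaged equation goes back to Avellaneda and Lin [12]. Lemma 3 adapts the duality method for reaction–diffusion systems [15] in the improved form of [16].

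The quantitative homogenization results for parabolic equations in [13, 14] use Euclidean geometry and finite-range dependence in time, neither of which is available here. They are replaced by a gain bound valid for every delay sequence (Proposition 1) and a matrix concentration estimate (Lemma 7).

## 2 Preliminaries

**Notation:** Let $\mathcal V=\{1,\dots,n\}$. A *signal* is a function $f(i,k)$ on $\mathcal V\times\mathbb Z$. Its $\ell^p$ norm is $\|f\|_p$, and $\|f\|_{2,p}=(\sum_k\|f(\cdot,k)\|_p^2)^{1/2}$. The same symbols denote the induced operator norms. The transpose of $X$ is $X^*$, the conjugate exponent of $p$ is $p'$, and $f_\pm=\max\{\pm f,0\}$. Inequalities between signals or operators are entrywise. An $n\times n$ matrix acts on a signal at each time separately. Interpolation means the Riesz–Thorin theorem or its mixed-norm version [18].

A *link* is an ordered pair $(i,j)$ with $i\ne j$ and $a_{ij}>0$. The update law of [1] can be written as
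$$x_i(k)=\sum_j a_{ij}\,x_j\big(k-\tau_{ij}(k)\big),\qquad k\ge1,\tag{1}$$
where $\tau_{ii}=1$ and $\tau_{ij}(k)\in\{1,\dots,q\}$. Its state is $y(k)=(x(k),\dots,x(k-q+1))$, and $y(0)$ is deterministic. The *standard start* is $y(0)=(x(0),\dots,x(0))$.

If $A$ is stochastic and irreducible with positive diagonal, all $x_i(k)$ converge to a common convex combination $x^\star$ of the entries of $y(0)$. The convergence is geometric, uniformly over delay sequences [2, Sec. 7.3].

**Assumption 1.** $A$ is symmetric, stochastic and irreducible, and $a_{ii}\ge\alpha>0$ for all $i$.

**Assumption 2.** The process $(\tau(k))_{k\in\mathbb Z}$ is stationary.

**Assumption 3.** The links are partitioned into groups $\mathcal E_v$ whose delay processes are mutually independent.

Ergodicity is not required, groups may have different laws, and dependence within a group is unrestricted. A one-sided stationary process can always be extended to $\mathbb Z$. Define
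$$b=\max_v\sum_{(i,j)\in\mathcal E_v}a_{ij},\qquad \eta=\min_{\text{links}}a_{ij},\qquad \Lambda=\log(2n/\eta).$$
Throughout, $C$ and $c$ are positive constants that depend only on $q$ and $\alpha$ and may change from line to line.

## 3 Mean-Square Error Analysis

Assumptions 1–3 hold in this section. Changing the delays on one link changes $x^\star$ by a sum of products of two factors: the influence of the receiver and an increment of the sender. The influence turns out to have a moment of some order $r>2$. A variance bound then requires increments in $\ell^p$ for the large exponent $p=2r/(r-2)$, and this estimate comes from independence across links.

### 3.1 Switched System in Operator Form

Let $\theta f(i,k)=f(i,k-1)$, $D=I-\theta$ and $L=I-A$. For a fixed delay sequence, define
$$Pf(i,k)=\sum_ja_{ij}f(j,k-\tau_{ij}(k)),\qquad Mf(i,k)=\sum_ja_{ij}\sum_{h=0}^{\tau_{ij}(k)-1}f(j,k-h).$$
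Equation (1) says that $Hx=0$ at positive times, where
$$H:=I-P=L+MD.\tag{2}$$
The definitions give $1\le M\mathbf 1\le q$ and
$$\alpha I\le M\le A\sum_{h=0}^{q-1}\theta^h,\qquad M^*\le\sum_{h=1}^q\theta^hP^*,\qquad \alpha I\le\theta P^*.\tag{3}$$
In particular, $\|M\|\le q$ in all the norms above. For $s\ge1$, set
$$R_s=(I+sH)^{-1}=\frac1{1+s}\sum_{m\ge0}\Big(\frac s{1+s}\Big)^mP^m,\qquad \kappa_s=(I+sL)^{-1}.\tag{4}$$
The series converges in all these norms because $P^m\le A^m\sum_{h=m}^{qm}\theta^h$. Both $R_s$ and $\kappa_s$ are stochastic, and they agree on signals that do not depend on time. Since $L$ is symmetric positive semidefinite and $D+D^*=D^*D$,
$$\langle(I+sL)f,Df\rangle=\langle(I+sL)f,D^*f\rangle\ge0.\tag{5}$$

We compare $H$ with the time-invariant operators $\bar H=L+\mu D$, where $\mu:\mathcal V\to[1,2^{q+2}]$.

**Lemma 1** (Lamberton [19]; Kovács, Li and Lubich [20, Thm. 3.1]). *For $1<p<\infty$, the inequality $\|Df\|\le C_p\|\bar Hf\|$ holds for signals of finite norm, in both $\|\cdot\|_p$ and $\|\cdot\|_{2,p}$. The constant $C_p$ depends only on $p$ and $q$.*

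Indeed, $-\mu^{-1}L$ generates a semigroup that is self-adjoint on $\ell^2(\mathcal V,\mu)$ and contractive on every $\ell^p(\mathcal V,\mu)$. By [19], such a generator has maximal regularity on the half-line, a property that does not depend on the time exponent. By [20], the backward Euler scheme inherits it. This is the stated inequality for finitely supported $f$, and the general case follows by density. The constant is uniform over networks, since otherwise a countable disjoint union of networks would contradict these theorems.

Put $\bar R_s=(I+s\bar H)^{-1}$. The operator $I-\bar H/(1+\max\mu)$ is doubly stochastic, so $\bar R_s$ is too. Since $s\bar H\bar R_s=I-\bar R_s$,
$$\|\bar R_s\|_p\le1,\qquad s\|D\bar R_s\|_p\le2C_p.\tag{6}$$
For constant $\mu$, the operator $\bar R_s$ is an average of products of $A$ and $\theta$. In that case (6) also holds in $\|\cdot\|_{2,p}$.

**Lemma 2** (Paulin, Mackey and Tropp [21, Cor. 5.1 and Sec. 4.4]). *Let $Y$ be a bounded $d\times d$ matrix function of finitely many independent random elements of Polish spaces. Let $\tilde Y_v$ be obtained by resampling the $v$th element. Suppose that, for all realizations and all $f$, both $\sum_v\|(Y-\tilde Y_v)f\|_2^2$ and $\sum_v\|(Y-\tilde Y_v)^*f\|_2^2$ are at most $\varsigma\|f\|_2^2$. Then*
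$$\mathbb P(\|Y-\mathbb EY\|_2\ge\varepsilon)\le2d\,e^{-\varepsilon^2/(4\varsigma)}.$$

### 3.2 Bounds for Every Switching Sequence

**Lemma 3.** *There is $r=r(q,\alpha)\in(2,3]$ such that $\|R_s\|_p\le C$ for all delay sequences, all $s\ge1$ and all $p\in[r',\infty]$.*

*Proof.* Let $\psi\ge0$ have finite support, and put $w=R_s^*\psi$. Then
$$(I+sL)w+sD^*M^*w=\psi.$$
Equivalently, $(1+s)w=sP^*w+\psi$, so $P^*w\le2w$.

Set $\Phi=\sum_{h\in\mathbb Z}2^{-|h|}\theta^h$, $W=\Phi w$ and $\mu=2^{q+2}$. By (3) and the inequality $\Phi\theta^h\le2^{|h|}\Phi$,
$$\alpha W\le\Phi M^*w\le\mu W.$$
Thus $\Phi M^*w=mW$ for a signal $m$ with $\alpha\le m\le\mu$. Applying $\Phi$ to the equation for $w$ and rearranging gives
$$W=\bar R_s^*\Phi\psi+(s\mu D\bar R_s)^*\big((1-m/\mu)W\big).$$

The operator $s\mu D\bar R_s$ has norm at most $1$ on $\ell^2$ by (5), and at most $C$ on $\ell^{3/2}$ by (6). By interpolation, for $r$ close enough to $2$,
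$$(1-\alpha/\mu)\,\|s\mu D\bar R_s\|_{r'}\le1-\alpha/(2\mu).$$
Hence $\|w\|_r\le\|W\|_r\le C\|\psi\|_r$. Positivity and duality give $\|R_s\|_{r'}\le C$. Interpolating with $\|R_s\|_\infty=1$ completes the proof. ∎

The quadratic form of $M$ need not be positive. The next lemma shows that it is positive on approximate solutions of $H^*u=0$, because their positive and negative parts seldom meet.

**Lemma 4.** *For every delay sequence and every $u\in\ell^2$,*
$$\langle M^*u,u\rangle\ge\tfrac\alpha2\|u\|_2^2-C\|u\|_2\|H^*u\|_2.$$

*Proof.* Fix $s\ge1$ and define
$$\psi=u+sH^*u,\qquad w=R_s^*|\psi|,\qquad \Gamma=P^*|u|-|P^*u|\ge0.$$
From $sP^*u=(1+s)u-\psi$ we obtain $(I+sH^*)|u|+s\Gamma\le|\psi|$. Therefore
$$|u|+sR_s^*\Gamma\le w,\qquad \Gamma\le P^*w\le2w.$$
Put $F=R_s\Gamma$. Since $\|w\|_2\le C\|\psi\|_2$ by Lemma 3,
$$\langle\Gamma,F\rangle=\langle R_s^*\Gamma,\Gamma\rangle\le\frac Cs\|\psi\|_2^2,\qquad \|\Gamma\|_2^2\le2\langle\Gamma,w\rangle=2\langle F,|\psi|\rangle.\tag{7}$$

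Let $\rho=2/r'\in(1,2)$. Convexity gives $H(F^\rho)\le\rho F^{\rho-1}HF$. As $sHF=\Gamma-F$, it follows that $(I+sH)(F^\rho)\le\rho\,\Gamma F^{\rho-1}$. Apply $R_s$, then Lemma 3 in $\ell^{2/\rho}$, then Hölder's inequality:
$$\|F\|_2^\rho\le C\|(\Gamma F)^{\rho-1}\Gamma^{2-\rho}\|_{2/\rho}\le C\langle\Gamma,F\rangle^{\rho-1}\|\Gamma\|_2^{2-\rho}\le Cs^{1-\rho}\|\psi\|_2^\rho.$$
By (7), the signal $Z=\Gamma+|\psi|/s$ therefore satisfies $\|Z\|_2\le Cs^{-c}\|\psi\|_2$.

Next,
$$P^*u_\pm=(P^*u)_\pm+\Gamma/2\le2u_\pm+Z.$$
The last inequality in (3) gives $\alpha u_\pm\le\theta(2u_\pm+Z)$. Iterating,
$$u_\pm\le C\Big(\theta^hu_\pm+\sum_{l=1}^q\theta^lZ\Big),\qquad1\le h\le q.$$
Since $\theta^hu_+$ and $\theta^hu_-$ have disjoint supports, $\langle\theta^hu_\mp,u_\pm\rangle\le C\|u\|_2\|Z\|_2$. By (3) again,
$$\langle M^*u_\mp,u_\pm\rangle\le\sum_{h=1}^q\langle\theta^h(2u_\mp+Z),u_\pm\rangle\le C\|u\|_2\|Z\|_2.$$
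The two terms $\langle M^*u_\pm,u_\pm\rangle$ sum to at least $\alpha\|u\|_2^2$. Thus
$$\langle M^*u,u\rangle\ge\alpha\|u\|_2^2-Cs^{-c}\|u\|_2\big(\|u\|_2+s\|H^*u\|_2\big).$$
Take $s$ to be a sufficiently large constant. ∎

**Proposition 1.** *After decreasing $r=r(q,\alpha)>2$ if necessary, $s\|DR_s\|\le C$ in each of the norms $\|\cdot\|_2$, $\|\cdot\|_r$ and $\|\cdot\|_{2,r}$, for all delay sequences and all $s\ge1$.*

*Proof.* For $\phi\in\ell^2$, let $u=sR_s^*D^*\phi$. By (2), $u=D^*F$ with $F=s\kappa_s(\phi-M^*u)$. Hence (5) gives
$$\langle\phi-M^*u,u\rangle=s^{-1}\langle(I+sL)F,D^*F\rangle\ge0.$$
Also, $H^*u=(I-R_s^*)D^*\phi$ has norm at most $C\|\phi\|_2$. Lemma 4 now yields $\|u\|_2\le C\|\phi\|_2$, which is the $\ell^2$ bound.

The extension to nearby norms is an instance of Šneĭberg's principle [17], and we give a direct argument. Take $\mu=1$ and let
$$Q=(I+sH)\bar R_s=I+(M-I)sD\bar R_s,\qquad Q^{-1}=I-(M-I)sDR_s.$$
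Both operators have $\ell^2$ norm at most $C$. Hence $\|I-c_1Q^*Q\|_2\le1-c_2$ for positive constants $c_1,c_2$ depending only on $q,\alpha$.

By (6) with exponents $4$ and $4/3$, both $Q$ and $Q^*$ are bounded by $C$ in $\|\cdot\|_4$ and $\|\cdot\|_{2,4}$. For $r$ close enough to $2$, interpolation gives $\|I-c_1Q^*Q\|\le1-c_2/2$ in $\|\cdot\|_r$ and $\|\cdot\|_{2,r}$. In these norms $\|f\|\le C\|Q^*Qf\|\le C\|Qf\|$, so $\|Q^{-1}\|\le C$. The claim follows from $sDR_s=sD\bar R_sQ^{-1}$. ∎

The exponent $r$ is fixed from now on. The operators $D,M,H,\bar H$ and the resolvents are causal. Restricting them to a *window* $\mathcal V\times\{1,\dots,N\}$ therefore preserves products and does not increase norms. On a window, $H$ and $\bar H$ are invertible. Define
$$K=DH^{-1},\qquad \bar K=D\bar H^{-1}.$$
Letting $s\to\infty$ in Proposition 1 and (6) gives, on every window,
$$\|K\|_2+\|K\|_r\le C,\qquad\|\bar K\|_p\le2C_p.\tag{8}$$

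**Remark 1 (Network-independent gain).** The operator $K$ maps an additive disturbance in (1) to the resulting state increments. By (8), its $\ell^2$ gain is bounded in terms of $q$ and the smallest diagonal entry alone, under arbitrary switching.

### 3.3 Sensitivity of the Asynchronous Average

**Lemma 5.** *There is a window length $N\le C(n/\eta)^6$ with the following property. If $\|y(0)\|_\infty\le1$ and $2\le p<\infty$, then*
$$\sum_{k\ge2-q}\big(\mathbb E\|Dx(\cdot,k)\|_p^p\big)^{1/p}\le C\Lambda\,n^{1/p}\big(1+\mathbb E\|K\|_p^p\big)^{1/p}.$$

*Proof.* For an integer $T\ge q$, let $\zeta(k)=\min\{1,(k-T)_+/T\}$. Since $|x|\le1$, the signal $H(\zeta x)$ is bounded by $q/T$ and is supported in $T<k\le3T$. As $D(\zeta x)=KH(\zeta x)$, on any window
$$\Big(\sum_{2T<k\le N}\|Dx(\cdot,k)\|_p^p\Big)^{1/p}\le2q\,\|K\|_p\,n^{1/p}T^{1/p-1}.\tag{9}$$

Take $p=2$ first. By (8), $\|Dx(\cdot,k)\|_2\le C\sqrt{n/T}$ for all $k>2T$. By (2), the same bound holds for $\|Lx(3T)\|_2$.

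For a vector $f$ of mean zero, Cauchy–Schwarz along a path from its minimum to its maximum gives $\|f\|_2^2\le n^2\eta^{-1}\langle f,Lf\rangle$. Hence the entries of $y(3T)$ lie in an interval of length $Cn^2\eta^{-1}\sqrt{n/T}$.

By affine invariance, the range of $y(k)$ is therefore halved every $3T_0$ steps, for some $T_0\le Cn^5/\eta^2$ and every delay sequence. With $N=3T_0\lceil\log_2(12T_0)\rceil$, we get $\sum_{k>N}\|Dx(\cdot,k)\|_\infty\le1$.

The times $k\le2q$ and $k>N$ thus contribute at most $Cn^{1/p}$ to the sum in the lemma. Cover the remaining times by $O(\Lambda)$ blocks $(2T,4T]$ with $T=q,2q,4q,\dots$. By Hölder's inequality and (9), each block contributes at most $Cn^{1/p}(\mathbb E\|K\|_p^p)^{1/p}$. ∎

The window is now fixed as in Lemma 5.

Let $G=\sum_{m\ge0}P^m$ on $\mathcal V\times\mathbb Z$. Its column $G(\cdot,z)$ is the response of (1) to a unit impulse at $z=(i,k)$. This response takes values in $[0,1]$ and converges to a consensus value $\gamma(z)$, the *influence* of $z$. The identity $G=I+GP$ gives $\gamma=P^*\gamma$. If $f$ vanishes before some time and $Hf$ is summable, superposition gives
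$$\lim_{k\to\infty}f(i,k)=\langle\gamma,Hf\rangle.\tag{10}$$

**Lemma 6.**

*(a) The expectation $\mathbb E\gamma(i,k)$ does not depend on $(i,k)$ and is at least $1/(qn)$. Moreover, $\sum_i\gamma(i,0)\ge\alpha^{q-1}/q$ for every delay sequence. This part remains true if symmetry is weakened to double stochasticity.*

*(b) $\mathbb E\|\gamma(\cdot,0)\|_r^r\le Cn^{1-r}$.*

*Proof.* (a) The bounded processes $\gamma$ and $M^*\gamma$ are stationary, and $L^*\gamma+D^*M^*\gamma=0$. Taking expectations gives $L^*\mathbb E\gamma=0$, so $\mathbb E\gamma$ is constant.

Apply (10) to $f=\mathbf 1_{k\ge0}$ and use (3):
$$1=\langle\gamma,M\mathbf 1_{k=0}\rangle\le\sum_{k=0}^{q-1}\sum_i\gamma(i,k).$$
Taking expectations gives the first lower bound. The inequality $\gamma(i,k-1)\ge\alpha\gamma(i,k)$ gives the second.

(b) For an integer $s$, let $\psi$ be the indicator of $\mathcal V\times(2s,3s]$. Let $z\in\mathcal V\times[1,s]$. Only powers $m\le3s$ in (4) contribute to $R_s^*\psi(z)$, so
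$$R_s^*\psi(z)\ge\frac{e^{-3}}{1+s}\sum_{z'}\psi(z')G(z',z)\ge cn\,(\gamma(z)-\varepsilon_s)_+.$$
Here $\varepsilon_s\to0$ deterministically, by the uniform convergence of (1). Lemma 3 gives $\sum_zn^r(\gamma(z)-\varepsilon_s)_+^r\le Cns$. Take expectations, divide by $s$, and let $s\to\infty$. ∎

**Proposition 2.** *Let $r\le p\le2r/(r-2)$, $1/t=1/r+1/p$ and $\|y(0)\|_\infty\le1$. Then*
$$\mathbb E|x^\star-\mathbb Ex^\star|^t\le C\Lambda^t(b/n)^{t-1}\big(1+\mathbb E\|K\|_p^p\big)^{t/p}.$$

*Proof.* Resample the entire delay process of group $v$, and mark the resulting objects with a tilde. The difference $\tilde x-x$ vanishes for $k\le0$, and $\tilde H(\tilde x-x)=(M-\tilde M)Dx$ for $k\ge1$. By (10),
$$|\tilde x^\star_v-x^\star|\le\sum_{(i,j)\in\mathcal E_v}a_{ij}\sum_{k\ge1}\sum_{h=0}^{q-1}\tilde\gamma(i,k)\,|Dx(j,k-h)|.$$
Put
$$g_i=(\mathbb E\gamma(i,0)^r)^{1/r},\qquad U_j=\sum_{k\ge2-q}(\mathbb E|Dx(j,k)|^p)^{1/p}.$$
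Since $\tilde\gamma$ has the law of $\gamma$, the $L^t$ norm of $\tilde x_v^\star-x^\star$ is at most $q\sum_{\mathcal E_v}a_{ij}g_iU_j$. Two applications of Hölder's inequality, with the double stochasticity of $A$, give
$$\sum_v\mathbb E|\tilde x_v^\star-x^\star|^t\le q^tb^{t-1}\sum_{i,j}a_{ij}g_i^tU_j^t\le q^tb^{t-1}\|g\|_r^t\|U\|_p^t.$$
Lemma 6 bounds $\|g\|_r$ by $Cn^{1/r-1}$. Minkowski's inequality bounds $\|U\|_p$ by the sum in Lemma 5. The powers of $n$ combine to $n^{1-t}$.

Finally, reveal the groups one at a time. The $v$th martingale difference $\xi_v$ of $x^\star$ is a conditional expectation of $x^\star-\tilde x_v^\star$. Since $1<t\le2$, the von Bahr–Esseen inequality $\mathbb E|\sum_v\xi_v|^t\le2\sum_v\mathbb E|\xi_v|^t$ [22] completes the proof. ∎

### 3.4 Averaging across Links

**Lemma 7.** *Let $s\ge1$, $Y=R_sM\kappa_s$ and $\sigma=\max\{2b/n,\sqrt{8b^2/(\eta s)}\}$. If $\sigma\le1$, then on the window*
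$$\mathbb P(\|Y-\mathbb EY\|_2\ge\varepsilon)\le2nN\exp(-c\,\varepsilon^2\sigma^{-c}).$$

*Proof.* We first show that
$$b\max_{i,j}(\kappa_s)_{ij}\le\sigma.\tag{11}$$
As $\kappa_s$ is positive definite, it suffices to bound a diagonal entry $\phi=(\kappa_s)_{jj}$. The $j$th column $f$ is a probability vector, and $\phi=\|f\|_2^2+s\langle f,Lf\rangle$.

At most $2/\phi$ nodes satisfy $f_i\ge\phi/2$. If $\phi>2/n$, some path with at most $2/\phi$ edges therefore joins $j$ to a node where $f<\phi/2$. Hence $\langle f,Lf\rangle\ge\eta\phi^3/8$, so $\phi^2\le8/(\eta s)$. This proves (11).

Consider functions of $(i,j,k)$, with norms weighted by $a_{ij}$. The maps $J_1f(i,j,k)=f(i,k)$ and $J_2f(i,j,k)=f(j,k)$ are isometries in every $\ell^p$. Let $\Pi_v$ be multiplication by the indicator of $\mathcal E_v$. Resampling group $v$ gives
$$M-\tilde M=J_1^*\Pi_v\Theta\,\Pi_vJ_2.$$
Here $\Theta$ acts on each link as the difference of the two inner sums defining $M$ and $\tilde M$, so $\|\Theta\|_2\le q$.

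Set $B=(I-sDR_sM)\kappa_s$. The identity $R_s-\tilde R_s=-s\tilde R_s(M-\tilde M)DR_s$, and its counterpart with the two delay sequences exchanged, give
$$Y-\tilde Y_v=\tilde R_s(M-\tilde M)B=R_s(M-\tilde M)\tilde B.\tag{12}$$
We claim that, for every delay sequence,
$$\|R_sJ_1^*\Pi_v\|_2+\|\Pi_vJ_2B\|_2\le C\sigma^c.\tag{13}$$

For the first term, $J_1^*\Pi_v\mathbf 1$ does not depend on time, and its sum over the nodes is at most $b$. Thus (11) gives $\|R_sJ_1^*\Pi_v\|_\infty\le\sigma$. Interpolate with the $\ell^{r'}$ bound from Lemma 3.

For the second term, Hölder's inequality gives $\|\Pi_vJ_2f\|_2\le b^{1/2-1/r}\|f\|_{2,r}$. By (11), the matrix $\kappa_s$ maps $\ell^2$ to $\ell^\infty$ with norm at most $(\sigma/b)^{1/2}$. Since it is also an $\ell^2$ contraction,
$$\|\kappa_sf\|_{2,r}\le(\sigma/b)^{1/2-1/r}\|f\|_2.$$
Finally, $\|I-sDR_sM\|_{2,r}\le C$ by Proposition 1. This proves (13).

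The two expressions in (12) now give, respectively,
$$\sum_v\|(Y-\tilde Y_v)f\|_2^2\le C\sigma^c\sum_v\|\Pi_vJ_2Bf\|_2^2\le C\sigma^c\|f\|_2^2,$$
$$\sum_v\|(Y-\tilde Y_v)^*f\|_2^2\le C\sigma^c\sum_v\|\Pi_vJ_1R_s^*f\|_2^2\le C\sigma^c\|f\|_2^2.$$
The last step in each line uses that the groups are disjoint, and that $B$ and $R_s$ are bounded on $\ell^2$ and do not depend on $v$. Restrict to the window and apply Lemma 2. ∎

**Proposition 3.** *Let $p=2r/(r-2)$. There is $C_0=C_0(q,\alpha)$ such that, if $n/b\ge C_0\Lambda^{C_0}$, then*
$$(\mathbb E\|K\|_p^p)^{1/p}\le C\Lambda^C(1+b^2/\eta).$$

*Proof.* *Step 1: the averaged system.* Let $s\ge1$, and let $Y$ be as in Lemma 7, on all of $\mathcal V\times\mathbb Z$. By stationarity,
$$(\mathbb EY)f(i,k)=\sum_j\sum_{h\ge0}\nu_{ij}(h)f(j,k-h),\qquad\nu_{ij}(h)\ge0.$$
Define $\mu_i=\sum_{j,h}\nu_{ij}(h)\in[1,q]$, and use this $\mu$ in $\bar H$.

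Testing $Y$ on signals constant in time gives $\sum_h\nu_{ij}(h)\le q(\kappa_sA\kappa_s)_{ij}$. Since $P^mM$ reaches back at most $q(m+1)$ steps, (4) gives $\sum_{j,h}h^2\nu_{ij}(h)\le Cs^2$. Write
$$f(j,k-h)-f(i,k)=[f(j,k-h)-f(i,k-h)]+[f(i,k-h)-f(i,k)].$$
Cauchy–Schwarz then yields
$$\begin{aligned}\|(\mathbb EY-\mu)f\|_2^2&\le C\langle f,(I-\kappa_sA\kappa_s)f\rangle+Cs^2\|Df\|_2^2\\&\le Cs\langle f,Lf\rangle+Cs^2\|Df\|_2^2.\end{aligned}\tag{14}$$
The second inequality uses $1-(1-\xi)(1+s\xi)^{-2}\le(2s+1)\xi$ for each eigenvalue $\xi\ge0$ of $L$.

*Step 2: two small remainders.* For a parameter $\lambda\ge1$, put
$$R=R_{\lambda^2s},\qquad\bar R=\bar R_{\lambda s},\qquad X_1=(I-\bar R)R,\qquad X_2=R(M-\mu)\bar R.$$
Lemma 3, Proposition 1 and (6) give
$$\|HR\|_2+\|DR\|_2\le\frac C{\lambda^2s},\qquad\|L\bar R\|_2+\|D\bar R\|_2\le\frac C{\lambda s}.$$
Since $X_1=\lambda s\bar R\,(H+(\mu-M)D)R$, we have $\|X_1\|_2\le C/\lambda$. For $X_2$, decompose
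$$M-\mu=sHR_sM+sR_sM\kappa_sL+(\mathbb EY-\mu)+(Y-\mathbb EY).$$
Multiply by $R$ on the left and $\bar R$ on the right. The first three terms then have $\ell^2$ norms at most $C\lambda^{-2}$, $C\lambda^{-1}$ and $C\lambda^{-1/2}$, the third by (14).

Now restrict to the window, and let $\Omega$ be the event $\|Y-\mathbb EY\|_2\le\lambda^{-1/2}$. On $\Omega$, both remainders have $\ell^2$ norm at most $C\lambda^{-1/2}$. Their $\ell^\infty$ norms are at most $2q$, because $R$ and $\bar R$ are stochastic. By interpolation,
$$\|X_1\|_p+\|X_2\|_p\le C\lambda^{-1/p}\quad\text{on }\Omega.\tag{15}$$

*Step 3: absorption.* On the window,
$$K=\lambda^2sDR+KR,\qquad K=\bar K-K(M-\mu)\bar K,$$
and $\bar K$ commutes with $\bar R$. Consequently,
$$K=\lambda^2sDR+KX_1+(K\bar R)R,\qquad K\bar R=\bar K\bar R-\lambda^2sDX_2\bar K-KX_2\bar K.$$
By Lemma 3, (8) and (15), on $\Omega$ we have
$$\|K\|_p\le C\lambda^2s+C\lambda^{-1/p}\|K\|_p.$$
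Fix $\lambda=\lambda(q,\alpha)$ so that the last coefficient is at most $1/2$. Then $\|K\|_p\le Cs$ on $\Omega$.

For every delay sequence, $H^{-1}=\sum_{m<N}P^m$ gives $\|K\|_\infty\le2N$. With (8), this yields $\|K\|_p\le CN$.

Take $s=C_0\Lambda^{C_0}(1+b^2/\eta)$. Then $\sigma^2\le8/(C_0\Lambda^{C_0})$, while $\log(nN)\le C\Lambda$. For $C_0$ large enough, Lemma 7 gives $\mathbb P(\Omega^c)\le N^{-p}$. Hence $\mathbb E\|K\|_p^p\le Cs^p$. ∎

### 3.5 Error Bounds

**Theorem 1.** *Under Assumptions 1–3, there are constants $C,\beta>0$, depending only on $q$ and $\alpha$, such that $\operatorname{Var}(x^\star)\le\Delta\,\|y(0)\|_\infty^2$, where*
$$\Delta=C\min\left\{\Lambda^C\Big(1+\frac{b^2}\eta\Big)^2\frac bn,\ \ \Lambda^2\Big(\frac bn\Big)^\beta\right\}.$$

*Proof.* Normalize $\|y(0)\|_\infty=1$, so that $|x^\star|\le1$.

If $n/b<C_0\Lambda^{C_0}$, the first bound is trivial for large $C$. Otherwise, apply Proposition 2 with $p=2r/(r-2)$ and $t=2$, and then Proposition 3.

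For the second bound, apply Proposition 2 with $p=r$ and $t=r/2$, together with (8). Since $\operatorname{Var}(x^\star)\le2^{2-t}\mathbb E|x^\star-\mathbb Ex^\star|^t$, the claim holds with $\beta=r/2-1$. ∎

**Remark 2 (Common weight choices).** If all link weights are equal and the links are independent, then $b=\eta$. On every connected graph, whatever its degrees,
$$\Delta\le C\Lambda^C\eta/n\le C(\log n)^C/n.$$
If instead $\eta$ is bounded below, the rate $(\log n)^C/n$ holds even when all links entering a node, or all links leaving it, form one group. For general symmetric weights with $\log(1/\eta)=O(\log n)$, the variance tends to zero as soon as $b=o(n/(\log n)^{2/\beta})$.

**Corollary 1.** *Under Assumptions 1–3 and the standard start,*
$$\mathbb E(x^\star-\bar x)^2\le|\mathbb E[x^\star-\bar x]|^2+\Delta\|x(0)\|_\infty^2.$$
*The first term vanishes if a transitive group of node permutations preserves both $A$ and the law of $\tau$.*

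*Proof.* The inequality is the bias–variance decomposition. For the last claim, write $x^\star=\sum_iw_ix_i(0)$ with $\sum_iw_i=1$. Transitivity forces $\mathbb Ew_i=1/n$. ∎

For symmetric weights and the i.i.d. delays of [1], the bound of that paper can be inserted as the first term. In general the bias need not vanish. It can be removed by changing the initialization and sending two numbers in each packet.

**Corollary 2.** *Under Assumptions 1–3, run (1) on two variables $x$ and $z$ with the same delays. Start from $x(0)$ and $z(0)=\mathbf 1$, with empty buffers: $x(k)=z(k)=0$ for $k<0$. Then every ratio $x_i(k)/z_i(k)$ converges to a common value $\hat x$, and*
$$\mathbb E(\hat x-\bar x)^2\le C\Delta\,\|x(0)\|_\infty^2.$$

*Proof.* The two limits are $x^\star=\sum_i\gamma(i,0)x_i(0)$ and $z^\star=\sum_i\gamma(i,0)$. By Lemma 6(a), $z^\star\ge\alpha^{q-1}/q$ and $\mathbb E[x^\star-\bar xz^\star]=0$.

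The quantity $x^\star-\bar xz^\star$ is the limit of (1) from the state $(x(0)-\bar x\mathbf 1,0,\dots,0)$. Theorem 1 bounds its variance by $4\Delta\|x(0)\|_\infty^2$. The claim follows from $\hat x-\bar x=(x^\star-\bar xz^\star)/z^\star$. ∎

**Remark 3 (Implementation).** The scheme in Corollary 2 uses no time stamps, acknowledgments, running sums or delay statistics. A buffered packet may be used several times or never. In contrast with [4, 5], the result is not exact at finite $n$.

## 4 Examples

Two analytical examples show the limits of Theorem 1. Both use $q=2$ and the standard start.

### 4.1 The Rate Is Optimal up to Logarithms

Take a connected $d$-regular graph with $n$ even, $a_{ii}=1/2$ and link weights $\eta=1/(2d)$. Let $\tau_{ij}(k)=1+\xi_{ij}$ for all $k$, where the $\xi_{ij}$ are independent fair bits. Then $b=\eta$.

The quantity $\sum_jx_j(k)+\sum_{\text{links}}a_{ij}\xi_{ij}x_j(k-1)$ is conserved. Hence
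$$x^\star=\frac{\sum_jm_jx_j(0)}{\sum_jm_j},\qquad m_j=1+\sum_{i\ne j}a_{ij}\xi_{ij}\le\frac32.$$
Give half the nodes the initial value $1$ and the others $-1$. The $m_j$ are i.i.d., so $\mathbb Ex^\star=0$. The numerator has second moment $n\eta/8$. Therefore
$$\operatorname{Var}(x^\star)\ge\frac b{18n}.$$

### 4.2 Symmetry Cannot Be Dropped

**Theorem 2.** *Consider the directed ring $a_{jj}=a_{j,j+1}=1/2$, with $x_j(0)=\cos(2\pi j/n)$. For all large $n$, there are stationary delay processes, independent and identically distributed across links, such that $\mathbb Ex^\star=\bar x$ and $\operatorname{Var}(x^\star)\ge c$, where $c>0$ is an absolute constant.*

*Proof.* Make each link faulty with probability $1/n$, independently. A sound link has $\tau=1$. A faulty link draws a phase $\vartheta$ uniformly from $\{1,\dots,2n\}$ and has $\tau(k)=1+d(k)$. Here $d(k)$ is the indicator that the angle $\omega=\pi(k+\vartheta)/n$ lies in $[-\pi/4,\pi/4]$ modulo $2\pi$. Rotation invariance gives $\mathbb Ex^\star=\bar x=0$.

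With probability at least $1/e$, exactly one link $(v,v+1)$ is faulty. Condition on this event and on $v$. The delays remain stationary, and $\gamma(v,\cdot)$ has period $2n$. Lemma 6(a) gives $\sum_{k=1}^{2n}\gamma(v,k)\ge1$. We show that a fixed fraction of this mass lies at times with $d(k)=1$.

Solving $\gamma=P^*\gamma$ along the self-loop at $j+1$ shows that $\gamma(j+1,\cdot)$ is the image of $\gamma(j,\cdot)$ under the random map
$$k\mapsto k-\tau_{j,j+1}(k)-h,\qquad\mathbb P(h=m)=2^{-m-1},\quad m\ge0.$$
Going once around the ring, $\gamma(v,\cdot)$ is invariant under $k\mapsto k-d(k)-\xi$. Here $\xi$ is a sum of $n$ independent geometric variables, each with mean $2$ and variance $2$. After normalization, this gives an invariant law for the chain
$$\omega\mapsto\omega-\frac\pi n(d+\xi-2n)\pmod{2\pi}.$$

Let $\rho$ be the mass that this law gives to $[-\pi/4,\pi/4]$. Fix a smooth periodic function $\phi$ with $\phi''\ge1$ outside that arc. Invariance, Taylor's formula and $\mathbb E|\xi-2n|^3\le Cn^{3/2}$ give
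$$0=\frac1n\,\mathbb E\big[\pi^2\phi''(\omega)-\pi d\,\phi'(\omega)\big]+O(n^{-3/2})\ge\frac{\pi^2-C\rho}n-Cn^{-3/2}.$$
Thus $\rho\ge c$ for large $n$, and
$$\sum_{k=1}^{2n}\gamma(v,k)d(k)\ge c.\tag{16}$$

Let $\zeta=e^{2\pi\mathrm i/n}$ and $\chi=(1+\zeta)/2=e^{\mathrm i\pi/n}\cos(\pi/n)$. Write $X^\star$ for the limit of (1) with complex initial values $\zeta^j$. The signal $f(j,k)=\zeta^j\chi^k$ solves the undelayed equation and tends to zero. Its initial state differs from the standard start by $O(1/n)$. The signal $Hf$ vanishes except at node $v$, where
$$Hf(v,k)=\tfrac12\zeta^{v+1}(\chi-1)\,d(k)\,\chi^{k-2}.$$
Apply (10) to the difference between $f$ and the solution of (1) with the same initial state. This gives
$$|X^\star|=\tfrac12\sin(\pi/n)\,\Big|\sum_{k\ge1}\gamma(v,k)d(k)\chi^{k-2}\Big|+O(1/n).$$
All nonzero terms of the sum lie in one sector of opening $\pi/2$, and $|\chi|^k\ge c$ for $k\le2n^2$. Applying (16) to the first $n$ periods shows that the sum has modulus at least $cn$. Hence $|X^\star|\ge c$.

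Without conditioning, it follows that $\mathbb E|X^\star|^2\ge c$. The law of $X^\star$ is invariant under multiplication by $\zeta$. Therefore $x^\star=\operatorname{Re}X^\star$ has variance $\frac12\mathbb E|X^\star|^2$. ∎

## 5 Conclusion

For symmetric weights with diagonal bounded below, bounded stationary delays that are independent across links produce small fluctuations in large networks, however long their memory. With equal or bounded-below link weights, the variance is at most of order $1/n$ up to logarithms, and a ratio of two uncorrected iterations estimates the exact average at that mean-square rate. For general doubly stochastic weights, zero expected error gives no such guarantee.

The constants have not been optimized, so the bounds describe scaling rather than practical tolerances. Three questions remain open: whether the logarithms can be removed, whether the factor $(1+b^2/\eta)^2$ is needed, and whether the results extend to unbounded delays.
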